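# Regret in Top-N Recommendation via Gaussian Processes: An Elementary Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the regret bound that Vanchinathan, Nikolic, De Bona and Krause (RecSys 2014) state for CGPRank, an algorithm that learns ranked lists from clicks. We give a short, self-contained proof whose only probabilistic tools are Hoeffding's lemma and Markov's inequality. As in their model, the noise parameter is 1 and rewards lie in $[0,1]$. We take each reward to be unbiased given those before it.

The algorithm's tradeoff parameter contains a determinant that is maximized over lists. If the maximum ranges over the currently available items, as it does when all items are always available, we obtain the bound with its published constants. If it also ranges over unavailable items, the published bound is false. It then holds after one constant is multiplied by $e^{\gamma_b}$, where $\gamma_b$ is the information gain of $b$ observations. This factor is necessary up to a polynomial in the list size $b$.

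**Keywords:** Recommender systems; Regret bounds; Kernel methods; Batched bandits

## 1. INTRODUCTION

A recommender that learns from clicks must fill a whole list before it sees any feedback on that list. CGPRank [15] does so greedily, using upper confidence scores from a Gaussian process. Theorem 1 of [15] bounds its regret and defers the proof to a longer version.

The usual route to such a bound combines a confidence theorem for kernel regression, a comparison of variances within a batch, and a sum of confidence widths. For CGPRank, this route meets three obstacles: (1) the confidence theorem needs Freedman's inequality or a Gaussian mixture argument; (2) the prescribed tradeoff parameter can be smaller than the known confidence radii; (3) the batch determinant multiplies both terms of the resulting bound, but only one term of the published bound.

In this work, we replace the confidence theorem by one elementary estimate. The squared error, divided by the running log-determinant, has an exponential moment that grows at most linearly (1). A deterministic argument about a single round then handles (2) and (3). It needs no normalization of the kernel.

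For rewards in $[0,1]$ that are unbiased slot by slot, this proves the published inequality whenever the determinant is maximized over available items. Some such restriction is unavoidable, since we give a counterexample in which unavailable items enter the maximum. For that version we prove a corrected bound.

## 2. RELATED WORK

Our argument draws on three lines of work.

**The original analysis.** According to [15], the deferred proof extends the contextual and batched analyses of [10] and [7]. These rest on the confidence theorem of Srinivas et al. [12], who adapt the rank-one error recursion and Freedman argument of Dani, Hayes and Kakade [6]. We have not seen the longer version of [15] or the text of the thesis [14].

**Confidence bounds.** Later proofs use the method of mixtures [1, 16]. The shortest we know is that of Maran and Szepesvári [11, Lemma C.2], who turn the rank-one recursion into a supermartingale through a Gaussian integral. We use the same recursion, and absorb noise into its negative quadratic term as in [2]. Radii without a cross term between the norm bound and the noise are also known [8].

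The radii of [1, 8, 11, 16] contain an additive $\ln(1/\delta)$, which the parameter of CGPRank lacks. Dividing by the running log-determinant removes this term. The closest precedent is the scale-invariant bound of Chen et al. [5], who show that a one-dimensional self-normalized martingale has an exponential moment linear in the horizon.

**Batched selection.** Comparing variances within a batch through their sum is due to Calandriello et al. [3]. Bounding the regret trivially when the selected variances are large is also a known device [4, 13].

To our knowledge, the normalization in Lemma 1, Cases 2 and 3 of Lemma 3, and the counterexample are new.

## 3. PROBLEM STATEMENT

Let $\mathcal S$ be a finite set of items and $\mathcal Z$ a set of contexts. In round $t$, the learner sees a context $z_t$ and a set $\mathcal S_t\subseteq\mathcal S$ of at least $b$ available items. Both may depend on the past. It shows a list $\mathcal L_t$ of $b$ distinct available items. Within the round, we identify an item $s$ with the pair $x=(s,z_t)$.

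Showing $x$ in position $i$ yields a reward $y\in[0,1]$ with mean $p(i)r(x)$. The position effects $1=p(1)\ge\dots\ge p(b)>0$ are known. The unknown relevance $r:\mathcal S\times\mathcal Z\to[0,1]$ lies in the RKHS $\mathcal H$ of a kernel $\kappa$, with $\|r\|\le M$ and $M>0$.

The mean is conditional on earlier rounds, on the current context, available set and list, and on the rewards in earlier positions. This is how we formalize the assumption in [15] that the items of a list do not affect one another.

The regret $\mathrm{reg}_t$ is the expected reward of the best available list minus that of $\mathcal L_t$, and $R_T=\sum_{t\le T}\mathrm{reg}_t$. We write
$$\gamma_n=\sup_{x_1,\dots,x_n}\ln\det\big(I+[\kappa(x_j,x_k)]_{j,k}\big).$$
Repetitions are allowed, since a pair can be shown many times. We assume $\gamma_n<\infty$, as otherwise there is nothing to prove.

**The algorithm.** CGPRank fits a Gaussian process to the normalized rewards $\tilde y=y/p(i)$, with noise variance 1 [15, footnote 2]. Let $\mu_{t-1}$, $\sigma^2_{t-1}$ and $\mathbf K_{t-1}$ be the posterior mean, variance and covariance at the start of round $t$. Let $\sigma^2_{t-1,i-1}$ be the variance after also conditioning on the first $i-1$ items of the current list.

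Call an available item *eligible* for slot $i$ if it does not occupy an earlier slot. Slot $i$ receives an eligible item maximizing
$$\mu_{t-1}(x)+\sqrt{\beta_t(x)}\,\sigma_{t-1,i-1}(x).$$
For $\delta\in(0,1)$, Equation (6) of [15] prescribes
$$\beta_t(x)=\frac{D_t}{2p(b)^2}\Big(2M^2+300\ln^3\!\Big(\frac{tb}{\delta}\Big)\Big(C_t+\tfrac12\ln\big(1+\sigma_{t-1}^2(x)\big)\Big)\Big).\tag{1}$$
Here $2C_t$ is the sum of $\ln(1+v)$ over all slots of earlier rounds, where $v$ is the variance of the chosen item at the moment of its selection. Moreover,
$$D_t=\max_{|L|=b}\det\big(I+\mathbf K_{t-1}(L,L)\big).$$
In [15], the items of $L$ are drawn from a set written $S$. We treat both readings. The *available version* draws them from $\mathcal S_t$, and the *catalogue version* draws them from $\mathcal S$. The two coincide when $\mathcal S_t=\mathcal S$.

## 4. APPROACH AND ANALYSIS

The proof has three steps.

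1. Section 4.1 rewrites the algorithm in feature space.
2. Section 4.2 controls the noise. It is the only probabilistic step.
3. Section 4.3 bounds the regret of a round by the information gained in that round.

Section 4.4 states the theorem and sums over rounds.

### 4.1 Passing to feature space

Let $\phi(x)=\kappa(x,\cdot)$ and $\|u\|_V^2=\langle u,Vu\rangle$. Number the slots consecutively by $n=(t-1)b+i$, and let $x_n$ be the pair shown in slot $n$. Put
$$\phi_n=\phi(x_n),\qquad V_n=I+\sum_{j\le n}\phi_j\phi_j^\top,\qquad G_n=\ln\det V_n\le\gamma_n .$$
After $n$ observations, the posterior mean is $V_n^{-1}\sum_{j\le n}\tilde y_j\phi_j$ and the covariance is $\langle\phi(x),V_n^{-1}\phi(x')\rangle$. The matrix determinant lemma gives $G_n-G_{n-1}=\ln(1+\|\phi_n\|^2_{V_{n-1}^{-1}})$, so $2C_t=G_{(t-1)b}$.

For a fixed round $t$, let $V,G,\mu,\sigma$ denote the quantities at its start, and write $D=D_t$, $\beta=\beta_t$, $p=p(b)$. By Cauchy–Schwarz,
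$$|u(x)|\le\|u\|_V\,\sigma(x)\qquad\text{for all }u\in\mathcal H.\tag{2}$$

Set $C_1=16e^{2\gamma_b}M^2/\ln2\ge23e^{2\gamma_b}M^2$. Set $C_2=300$ in the available version and $C_2=300e^{\gamma_b}$ in the catalogue version. Define
$$\Lambda=\frac{\ln^3(tb/\delta)}{p^2},\qquad \theta_0^2=M^2+75\Lambda G,\qquad A^2=A_t^2=\frac{C_1}{p^2}+C_2\Lambda\gamma_{tb}.$$
We record three facts.

**Size of $\beta$.** Equation (1) reads $\beta(x)=D\big(M^2/p^2+75\Lambda(G+\ln(1+\sigma^2(x)))\big)$, which is nondecreasing in $\sigma(x)$. The quantity $G+\ln(1+\sigma^2(x))$ is the log-determinant of at most $tb$ points. Hence
$$D\theta_0^2\le\beta(x)\le D\big(M^2/p^2+75\Lambda\gamma_{tb}\big)\le DA^2/4.\tag{3}$$

**Size of $r$.** Taking $b$ copies of $x$ gives $e^{\gamma_b}\ge1+b\kappa(x,x)\ge2\sqrt{b\kappa(x,x)}$. Therefore
$$0\le r(x)\le M\sqrt{\kappa(x,x)}\le\frac{Me^{\gamma_b}}{2\sqrt b}\le\frac{A}{9\sqrt b}.\tag{4}$$

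**Variances within a round.** Let $\tau=\tau_t=\sum_{x\in\mathcal L_t}\sigma^2(x)$. For positive semidefinite $B$ we have $1+\operatorname{tr}B\le\det(I+B)\le e^{\operatorname{tr}B}$. Since conditioning decreases covariances,
$$1+\tau\le\det\big(I+\mathbf K_{t-1}(\mathcal L_t,\mathcal L_t)\big)=e^{G_{tb}-G}\le D\le e^{\gamma_b}.\tag{5}$$
By (2), $\sum_{x\in\mathcal L_t}u(x)^2\le\tau\|u\|_V^2$ for all $u$. Thus $V\preceq V_n\preceq(1+\tau)V$ throughout the round, and
$$\sigma(x)/\sqrt{1+\tau}\le\sigma_{t-1,i-1}(x)\le\sigma(x).\tag{6}$$

### 4.2 Controlling the noise

**Lemma 1.** *With probability at least $1-\delta$, in every round,*
$$\|\mu-r\|_V^2\le M^2+11\Lambda(1+G)\qquad\text{and}\qquad\|\mu-r+V^{-1}r\|_V^2\le11\Lambda G.\tag{7}$$

*Proof.* Let $\eta_n=p\,(\tilde y_n-r(x_n))$ and $W_n=\sum_{j\le n}\eta_j\phi_j$. Write $\mathbb E_{n-1}$ for expectation given everything that precedes the $n$-th reward, including $x_n$. Under this conditioning, $\eta_n$ is centered and lies in an interval of length 1. So $|\eta_n|\le1$, and Hoeffding's lemma [9] gives $\mathbb E_{n-1}e^{\lambda\eta_n}\le e^{\lambda^2/8}$ for all real $\lambda$.

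For each of the two choices $(h,c)=(pr,1)$ and $(h,c)=(0,0)$, define
$$Q_n=\|W_n-h\|^2_{V_n^{-1}},\qquad Z_n=\frac{Q_n-\|h\|^2}{c+G_n}.$$
If the denominator vanishes, so does the numerator, and we put $Z_n=0$. Note that $Z_0=0$. We claim that
$$\mathbb E_{n-1}e^{Z_n}\le e^{Z_{n-1}}+4.\tag{8}$$

Let $v=\|\phi_n\|^2_{V_{n-1}^{-1}}$, $g=\ln(1+v)$, $a=\langle\phi_n,V_{n-1}^{-1}(W_{n-1}-h)\rangle$ and $\xi=a/(1+v)$. The Sherman–Morrison formula and $v/(1+v)\le g$ give
$$Q_n-Q_{n-1}=2a\eta_n+v\eta_n^2-\frac{(a+v\eta_n)^2}{1+v}=\frac{v\eta_n^2+2a\eta_n-a^2}{1+v}\le g+2\xi\eta_n-\xi^2 .$$
By Cauchy–Schwarz, $a^2\le vQ_{n-1}$, so $\xi^2\le gQ_{n-1}$.

Put $H=c+G_n$. If $H=0$, then (8) is clear. Otherwise let $w=g/H\in[0,1]$. The quantities $\xi,H,w$ are determined before the $n$-th reward, so Hoeffding's lemma yields
$$\ln\mathbb E_{n-1}e^{Z_n}\le(1-w)Z_{n-1}+w+\frac{\xi^2}{2H^2}-\frac{\xi^2}{H}.$$

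- If $c=1$, then $H\ge1$, and the right side is at most $(1-w)Z_{n-1}+w\cdot1$.
- If $c=0$, then $Z_{n-1}\ge0$ and $\xi^2/H^2\le gQ_{n-1}/H^2=w(1-w)Z_{n-1}$. The right side is at most $(1-\frac w2)Z_{n-1}+\frac w2\cdot2$.

Both bounds are convex combinations. Convexity of the exponential and $\max\{e,e^2/2\}<4$ now give (8). Hence $\mathbb Ee^{Z_n}\le1+4n$.

For $t\ge2$, let $n=(t-1)b$ and $\ell=\ln(tb/\delta)\ge\ln2$. Then $11\ell^3\ge5\ell$, and Markov's inequality gives
$$\Pr\{Z_n>11\ell^3\}\le4tb\,(\delta/tb)^5\le4\delta t^{-4}.$$
Summing over $t\ge2$ and both choices of $(h,c)$ gives less than $\delta$. For $t=1$ we have $Z_0=0$. Finally, $\mu-r=V^{-1}(W_n/p-r)$, so the two inequalities $Z_n\le11\ell^3$ imply (7). ∎

**Lemma 2.** *Suppose (7) holds. Then:*

*(a) $\|\mu-r\|_V\le0.3A$;*

*(b) if $G\ge1/4$, then $\|\mu-r\|_V\le\theta_0$;*

*(c) if $G<1/4$, then $V\preceq1.3\,I$ and $\|\mu\|_V\le0.49\,\theta_0$.*

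*Proof.* (a) Since $\|V^{-1}r\|_V\le M$, the second bound in (7) gives $\|\mu-r\|_V^2\le2M^2+22\Lambda G\le\frac2{23}A^2$.

(b) Use $1+G\le5G$ in the first bound in (7).

(c) The spectrum of $V$ lies in $[1,e^{G}]\subseteq[1,1.3]$. Thus $\|r-V^{-1}r\|_V=\|(V-I)r\|_{V^{-1}}\le0.3M$. By (7) and Cauchy–Schwarz,
$$\|\mu\|_V\le0.3M+\sqrt{11\Lambda G}\le\sqrt{0.09+11/75}\;\theta_0\le0.49\,\theta_0.\qquad∎$$

### 4.3 Explore-exploit in a single round

**Lemma 3.** *Suppose (7) holds in round $t$. Then $\mathrm{reg}_t\le A\sqrt{b\ln(1+\tau)}$.*

*Proof.* If $\tau\ge1/50$, then $\ln(1+\tau)\ge1/51$, while (4) gives $\mathrm{reg}_t\le A\sqrt b/9$. So assume $\tau<1/50$, and hence $0.99^2(1+\tau)\le1$.

Fix a slot $i$. Let $x$ be the chosen item, let $x^*$ be a most relevant eligible item, and put $\theta=\sqrt{\beta(x)}$. We will show that
$$r(x^*)-r(x)\le0.99A\,\sigma(x).\tag{9}$$
This suffices. The best list is sorted by relevance, and only $i-1$ items are ineligible, so its $i$-th item is no more relevant than $x^*$. Summing (9) over the slots, with $p(i)\le1$, gives
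$$\mathrm{reg}_t\le0.99A\sqrt{b\tau}\le A\sqrt{b\tau/(1+\tau)}\le A\sqrt{b\ln(1+\tau)}.$$

By the selection rule and (6), every eligible $x'$ satisfies
$$\mu(x')+\sqrt{\beta(x')/(1+\tau)}\;\sigma(x')\le\mu(x)+\theta\sigma(x).\tag{10}$$

*Case 1: $G\ge1/4$ and $\theta\le2A/3$.* This is the usual optimism argument. By (3), (5) and Lemma 2(b),
$$\sqrt{\beta(x^*)/(1+\tau)}\ge\theta_0\ge\|\mu-r\|_V.$$
So by (2), the left side of (10) at $x'=x^*$ is at least $r(x^*)$. By Lemma 2(a), the right side is at most $r(x)+(0.3+2/3)A\sigma(x)$. This proves (9).

In the other two cases, the bonus is large enough to push the algorithm toward uncertain items. Precisely, if $h\in\mathcal H$ is nonnegative and $\|\mu-h\|_V\le0.49\,\theta$, then
$$\sigma(x')\le3\sigma(x)+2h(x)/\theta\qquad\text{for every eligible }x'.\tag{11}$$
This is clear if $\sigma(x')\le\sigma(x)$. Otherwise $\beta(x')\ge\theta^2$, and (10) and (2) give $(0.99-0.49)\theta\sigma(x')\le h(x)+1.49\,\theta\sigma(x)$, which implies (11).

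*Case 2: $G<1/4$.* Since $\theta\ge\theta_0$, Lemma 2(c) allows $h=0$ in (11). Thus $\sigma(x^*)\le3\sigma(x)$, and
$$r(x^*)\le\|r\|_V\,\sigma(x^*)\le3\sqrt{1.3}\,M\sigma(x).$$
As $A\ge\sqrt{23}\,M$, this proves (9).

*Case 3: $\theta>2A/3$.* In the catalogue version this cannot occur, because (3) and (5) give $\theta^2\le e^{\gamma_b}(M^2/p^2+75\Lambda\gamma_{tb})\le A^2/4$.

In the available version, (3) gives $D>16/9$. A set $L\subseteq\mathcal S_t$ attaining $D$ therefore has
$$\sum_{x'\in L}\sigma^2(x')\ge\ln D>\tfrac12+\tfrac1{50}.$$
The items of $\mathcal L_t$ contribute less than $1/50$ to this sum. So some $x'\in L\setminus\mathcal L_t$ has $\sigma^2(x')>1/(2b)$, and this item is eligible.

By Lemma 2(a), $\|\mu-r\|_V\le0.45\,\theta$. Applying (11) with $h=r$, and then (4), we get
$$\frac{0.7}{\sqrt b}<\sigma(x')\le3\sigma(x)+\frac1{3\sqrt b}.$$
Hence $\sigma(x)>0.12/\sqrt b$. Now (4) gives $r(x^*)\le A\sigma(x)/1.08$, which proves (9). ∎

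### 4.4 Regret analysis of CGPRank

**Theorem 1.** *In the model of Section 3, let $\delta\in(0,1)$ and run CGPRank with the parameter (1). Then*
$$\Pr\left\{R_T\le\frac{\sqrt{Tb\,\gamma_{Tb}\big(C_1+C_2\,\gamma_{Tb}\ln^3(Tb/\delta)\big)}}{p(b)}\quad\forall\,T\ge1\right\}\ge1-\delta,\tag{12}$$
*where $C_1=16e^{2\gamma_b}M^2/\ln2$ and*

*(i) $C_2=300$ in the available version, and in particular if $\mathcal S_t=\mathcal S$ for all $t$;*

*(ii) $C_2=300e^{\gamma_b}$ in the catalogue version.*

*Proof.* Work on the event of Lemma 1. By (5), $\sum_{t\le T}\ln(1+\tau_t)\le G_{Tb}\le\gamma_{Tb}$. Since $A_t$ is nondecreasing, Lemma 3 and Cauchy–Schwarz give
$$R_T\le A_T\sum_{t\le T}\sqrt{b\ln(1+\tau_t)}\le A_T\sqrt{Tb\,\gamma_{Tb}}.\qquad∎$$

Part (i) is the inequality of [15, Theorem 1], with the same tradeoff parameter and the same constants.

## 5. THE EFFECT OF UNAVAILABLE ITEMS

Can $C_2=300$ be kept in the catalogue version? It cannot. Items that are never offered keep $D_t$ large forever, and the algorithm explores too much. The following result is not needed for Theorem 1.

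**Proposition 1.** *Fix $\delta$. For each $b\ge2$ there is an instance with $e^{\gamma_b}=2^b$ on which the catalogue version surely has $R_T\ge2^{b/2}\sqrt T/6$ at $T=8^b$. For any $C_2\ge1$, the bound in (12) on this instance is $O(b^4\sqrt{C_2T})$. Hence (12) requires $C_2=\Omega(e^{\gamma_b}/b^8)$, and fails with $C_2=300$ for large $b$.*

*Proof.* Use one context, $p(i)=1$ for all $i$, and the identity kernel on $2b+1$ items. There are $b$ *good* items of relevance $2^{-b}$ and one *bad* item of relevance 0, all always available. The other $b$ items have relevance 0 and are never available. Rewards equal their means, and $M=\sqrt b\,2^{-b}$. Then $D_t=e^{\gamma_b}=2^b$ for all $t$.

An item shown $k$ times has variance $1/(1+k)$ and posterior mean in $[0,2^{-b}]$. Choosing one item does not change the score of another. So each round omits one available item, of lowest score.

Suppose the bad item is shown $m\le T/5-1$ times in $T$ rounds, and consider the last round that omits it. At its start, each good item has been shown at least $T-m-1$ times. Thus
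$$\sigma(\text{good})\le\tfrac12\sqrt{5/T},\qquad\sigma(\text{bad})\ge\sqrt{5/T}.$$
This is not the first round, so $\beta(\text{bad})\ge\beta(\text{good})\ge2^b\cdot75(\ln2)^4\ge2^b$. The bad item therefore outscores every good item by at least
$$2^{b/2}\cdot\tfrac12\sqrt{5/T}-2^{-b}=\big(\tfrac{\sqrt5}2-1\big)2^{-b}>0,$$
a contradiction. Hence $m>T/5-1\ge T/6$, and $R_T=m2^{-b}\ge2^{b/2}\sqrt T/6$.

On the other hand, $C_1=O(b)$, $\ln(Tb/\delta)=O(b)$ and $\gamma_{Tb}\le(2b+1)\ln(1+Tb)=O(b^2)$. Substituting into (12) gives $O(b^4\sqrt{C_2T})$. ∎

## 6. DISCUSSION

**What has been simplified?** The shortest alternative we know combines the confidence radius of [1, 11], a variance comparison [3, 7], and a sum of widths. It needs a Gaussian mixture and a maximal inequality. Applied directly, it also requires enlarging (1), and it yields only a bound of type (ii). Here the probabilistic work is the one-step inequality (8), and summation over rounds takes one line.

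For a bound of type (ii) with $\kappa(x,x)=1$, our proof shrinks further. The first round has $\tau\ge1$ and all later rounds have $G\ge\ln2$, so only Case 1 occurs. Case 2 is there to cover unnormalized kernels, and Case 3 to recover the published $C_2$.

**Other noise levels.** Although [15] fixes the noise variance at 1, its formulas display it as a parameter, say $\nu^2$. If rewards lie in $[0,\nu]$, divide them by $\nu$ and divide $\kappa$ by $\nu^2$. This preserves the norm bound and the algorithm's choices. It gives (12) multiplied by $\nu$, with $\gamma_n$ defined from $\kappa/\nu^2$. For $\nu\le1$ we have $\nu^2/\ln2\le1/\ln(1+\nu^{-2})$, so the result implies the displayed form with $C_1=16e^{2\gamma_b}M^2/\ln(1+\nu^{-2})$.

## 7. CONCLUSION

We have derived the regret bound of CGPRank from one exponential moment and one inequality per round. For rewards in $[0,1]$ that are unbiased slot by slot, the published constants are valid when the batch determinant is maximized over available items. When unavailable items are included, $C_2$ needs a factor $e^{\gamma_b}$, up to a polynomial in $b$.
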